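# Soft Parity Factors of Length Two Suffice for Probabilistic Inference using Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that soft parity factors on at most two variables are enough to reduce probabilistic inference to optimization. For every model on $n$ binary variables, the partition function and marginals can be approximated to any accuracy $\varepsilon$ from $\mathrm{poly}(n,1/\varepsilon)$ MAP or optimal Mean Field solutions of randomly perturbed models, with no auxiliary variables. We then determine the optimal trade-off between the strength of the perturbations and their number. If the added factors have total strength $S\ge n^{10}$, then $2^{\Theta(n/\log S)}$ perturbed models are necessary and sufficient, up to polynomial factors. The lower bound holds for every adaptive black-box scheme. Finally, we show that longer factors are strictly more powerful. With polynomially many factors of constant strength, length two requires $2^{\Theta(n/\log n)}$ perturbed models, length four needs only $2^{O(\sqrt n)}$, and a large enough constant length needs only $2^{n^{\delta}}$, for any $\delta>0$.

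## 1. Introduction

Hashing and random perturbation are two ways to compute a partition function with an optimizer. Hashing adds hard parity (XOR) constraints to the model. Constraints of length about $n/2$ give a constant-factor approximation from MAP queries (Ermon et al., 2013), and an $O(n)$-factor approximation from optimal Mean Field solutions (Hsu et al., 2016). Perturbation methods add random potentials of low order (Papandreou & Yuille, 2011; Hazan & Jaakkola, 2012; Hazan et al., 2013). They give bounds and samplers, but no general guarantee of both accuracy and efficiency.

Zhu & Ermon (2015) proposed a hybrid. Their meta-algorithm adds *soft* parity factors, which multiply the weight of a violating configuration by $p$, and averages an inference algorithm over many such models. They obtained good empirical results with $p=1/2$ and lengths 1, 2 and 4. Their variance bound, however, is exponential in the number of factors. This leaves a basic question: can short soft factors give the guarantees of long hard constraints, and at what cost?

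Work on hard constraints suggests that they cannot. Sparse hash families with worst-case guarantees still have lengths that grow with $n$ (Ermon et al., 2014; Meel & Akshay, 2020), and such growth is unavoidable for hash functions that extract randomness from arbitrary sources (Bogdanov & Guo, 2013). For constant length $l$, the best general reduction we know of has overhead $2^{O(n\log^2 l/l)}$ (Dell & Lapinskas, 2018). A long constraint can be cut into short ones, but this adds variables.

In this paper we show that length two is enough, provided the soft factors are drawn in a correlated way. The resource that matters is their *strength* $S=\sum_i\log_2(1/p_i)$, which for $p=1/2$ is the number of factors. Table 1 lists the results.

*Table 1. Number of perturbed models for a constant-factor approximation of the partition function.*

| Length | Strength | Number of models | Theorem |
|---|---|---|---|
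| 2 | $2^n$ (couplings of $O(n)$ bits) | $O(n^{3/2})$ | 1 |
| 2 | any $S\ge n^{10}$ | $2^{\Theta(n/\log S)}$, up to $\mathrm{poly}(n)$ | 1 and 3 |
| 4 | $\mathrm{poly}(n)$ | $2^{O(\sqrt n)}$ | 2 |
| $2^j$ | $\mathrm{poly}(n)$ | $2^{O(n^{1/j}(\log n)^{1-2/j})}$ | 2 |

In particular, approximating an Ising partition function is no harder, up to a polynomial factor, than finding Ising ground states *on the same $n$ spins*.

The upper bounds build on isolation (Valiant & Vazirani, 1986), subset-sum hashing (Impagliazzo & Naor, 1996) and the encoding of a linear equation as a squared penalty (see Lucas, 2014). For longer factors we use the digit-splitting and squaring of Behrend (1946) and Rankin (1961), a device that has also served for weight reduction (Abboud et al., 2014; 2018). The main technical contribution is the matching lower bound for length two. It rests on a new entropy inequality for the maximizer of a quadratic polynomial over a random subcube.

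## 2. Problem Setup

Let $\mathcal X=\{-1,1\}^n$. A model is a function $w:\mathcal X\to\mathbb R_{\ge0}$ with partition function $Z=\sum_xw(x)>0$. We assume that $n$ is sufficiently large. We write $\log$ for $\log_2$, and measure entropy $H$ and divergence $\mathrm{KL}$ in nats. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

### 2.1. Soft Parity Factors

For $U\subseteq[n]$ let $\chi_U(x)=\prod_{i\in U}x_i$. A *soft parity factor* with sign $\sigma$ and parameter $p\in(0,1]$ equals $1$ if $\chi_U(x)=\sigma$, and $p$ otherwise. Its *length* is $|U|$ and its *strength* is $\log(1/p)$. A *perturbation* is a product of such factors, and their strengths add.

For a multilinear polynomial $E=\sum_Uc_U\chi_U$ let $\|E\|_1=\sum_U|c_U|$. This norm is submultiplicative. If the coefficients are integers, then $2^{-c_U\chi_U}$ is proportional to a product of $2|c_U|$ factors with $p=1/2$. Hence $2^{-E}$ is proportional to a perturbation of length at most $\deg E$ and strength at most $2\|E\|_1$. Identical factors can be merged, so for $\deg E=2$ only $O(n^2)$ factors need to be stored.

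### 2.2. Inference Algorithms

An inference algorithm $\mathcal A$ receives a perturbed model and returns a configuration. If it is randomized, its calls use independent coins.

**Definition 1.** $\mathcal A$ is *decisive* if, whenever one configuration has probability at least $9/10$ in its input model, it returns that configuration.

A MAP solver is decisive. So is any algorithm that computes marginals with error below $0.4$ and rounds them. Globally optimized Mean Field with rounding is decisive too. Indeed, when a dominant configuration exists, its point mass has divergence at most $\ln(10/9)$ from the model. By Pinsker's inequality, the best product distribution is then within total variation $0.23$ of the model.

### 2.3. Standard Tools

**(T1)** A sum of $d\ge1$ independent uniform variables on $\{-W,\dots,W\}$, with $W\ge1$, takes each value with probability at most $C/(W\sqrt d)$ (Mattner & Roos, 2008).

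**(T2)** Let $X=(X_1,\dots,X_n)$ have law $\mu$, let $\nu$ be a product law, and let $Y=(f_1(X_1),\dots,f_n(X_n))$. The chain rule, superadditivity of divergence from a product law, and Pinsker's inequality give
$$\mathbb E_\mu\sum_i \mathrm{TV}\big(\mu(X_i\mid Y),\nu(X_i\mid Y)\big)^2\le\tfrac12\mathrm{KL}(\mu\|\nu).$$

**(T3)** Let $\nu$ be a product law on $[-1,1]^N$, and let $f$ be convex and 1-Lipschitz. Then $\mathbb E_\nu\exp((f-\mathbb E_\nu f)^2/C)\le2$ (Talagrand, 1995). The variational formula for divergence gives $\mathbb E_\mu(f-\mathbb E_\nu f)^2\le C(\mathrm{KL}(\mu\|\nu)+1)$ for every $\mu$, including $\mu=\nu$. Therefore
$$\mathbb E_\nu f^2\le C\big(\mathbb E_\mu f^2+\mathrm{KL}(\mu\|\nu)+1\big).$$

**(T4)** Let the pairs $(\xi_i,g_i)$ be independent. If $\mathrm{Var}(\mathbb E[f(\xi_i)\mid g_i])\le\rho^2\mathrm{Var}f(\xi_i)$ for all $i$ and $f$, then $\mathrm{Var}(\mathbb E[f(\xi)\mid g])\le\rho^2\mathrm{Var}f(\xi)$ for all functions $f$ of the whole vector (Witsenhausen, 1975).

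**(T5)** Let $\varphi$ be a bounded random vector and $Y_t=t\varphi+W_t$, where $W_t$ is an independent standard Brownian motion. Then $Y_t$ is a sufficient statistic for $\varphi$ given $(Y_\tau)_{\tau\le t}$, and
$$H(\varphi)-H(\varphi\mid Y_t)=\frac12\int_0^t\mathbb E\big\|\varphi-\mathbb E[\varphi\mid Y_\tau]\big\|^2\,d\tau$$
when $\varphi$ has finite support (Guo et al., 2005).

## 3. Combining Short Soft Factors with Inference Algorithms

### 3.1. Constructing the Projections

Our projections are zero sets of random polynomials. They are not pairwise independent, because nearby configurations tend to survive together. The following weaker property is enough.

**Definition 2.** A *projection of level $r$ and loss $K$* is a random integer polynomial $E$, nonnegative on $\mathcal X$, whose zero set $Q$ satisfies two conditions.

1. $\mathbb P[x\in Q]=q$ for all $x$, where $q\ge2^{-r}/K$ is known.
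2. Each $x$ has a set $N(x)\subseteq\mathcal X\setminus\{x\}$ such that
$$\mathbb P[Q\cap N(x)\ne\emptyset\mid x\in Q]\le2^{-r/4},$$
and $\mathbb P[y\in Q\mid x\in Q]\le2^{-r}$ for all $y\notin N(x)\cup\{x\}$.

**Proposition 1.** *Let $B\ge2\log n$, and let $r$ be an integer with $1\le r\le7n$. There is a projection of degree at most two, level $r$ and loss $\sqrt n\,2^{O(1+n/B)}$, with $\|E\|_1=O(n^34^B)$.*

*Proof.* Let $C_0\ge1$ be at least $6/5$ times the constant in (T1). Set
$$m=\lceil r/B\rceil,\qquad d_0=\frac{r^2}{200n},\qquad D=\max(1,d_0),\qquad W=\big\lceil C_02^{r/m}/\sqrt D\,\big\rceil.$$
Note that $D\le n$. Draw the entries of $A\in\mathbb Z^{m\times n}$ uniformly from $[-W,W]$ and those of $b\in\mathbb Z^m$ uniformly from $[-2W\sqrt n,2W\sqrt n]$, all independently. Let
$$E(x)=\|Ax-b\|^2.$$

For a row $a$ of $A$, the law of $a\cdot x$ does not depend on $x$, and its variance is at most $2nW^2/3$. It lies in $[-2W\sqrt n,2W\sqrt n]$ with probability at least $5/6$, and this interval contains at most $5W\sqrt n$ integers. So $q=\mathbb P[x\in Q]$ does not depend on $x$, and $q\ge(6W\sqrt n)^{-m}$. Its exact value is computable in polynomial time by inclusion–exclusion.

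If $y$ is at Hamming distance $d\ge1$ from $x$, then (T1) gives
$$\mathbb P[y\in Q\mid x\in Q]\le\Big(\tfrac65\,\mathbb P[a\cdot(x-y)=0]\Big)^m\le\Big(\frac{C_0}{W\sqrt d}\Big)^m\le2^{-r}(D/d)^{m/2}.\tag{1}$$
Let $N(x)$ consist of the points with $1\le d\le d_0$. All other $y\ne x$ have $d\ge D$, so for them (1) is at most $2^{-r}$.

Suppose that $N(x)$ is nonempty. Then $r\ge\sqrt{200n}$, so $r/m\ge\min(r,B/2)\ge\log n$. Hence (1) is at most $2^{-r}n^{m/2}\le2^{-r/2}$. Also
$$|N(x)|\le(en/d_0)^{d_0}\le e^{2\sqrt{nd_0}}\le2^{r/4}.$$
A union bound proves condition 2.

Whether or not $N(x)$ is empty, we have $2^{r/m}\ge\sqrt D$, and so $W\le2C_02^{r/m}/\sqrt D$. Using $m\le1+r/B$ and $\sqrt{n/D}\le\min(\sqrt n,15n/r)$, we get
$$\frac{2^{-r}}q\le\big(12C_0\sqrt{n/D}\big)^m\le12C_0\sqrt n\,\Big(\frac{180C_0n}{r}\Big)^{r/B}=\sqrt n\,2^{O(1+n/B)}.$$
Finally, $\|E\|_1\le m(3nW)^2$, $m\le 7n$ and $W\le2C_02^B$. □

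### 3.2. Computing the Partition Function

Fix $2^{-n}\le\varepsilon\le1/10$. For smaller $\varepsilon$, enumerating $\mathcal X$ takes only $1/\varepsilon$ evaluations. Set
$$r_0=\lceil4\log(1/\varepsilon)\rceil,\qquad r_1=r_0+2n+3\le7n,\qquad \Lambda=2n+5.$$
Suppose that for each level $r_0\le r\le r_1$ we have a projection with loss $K$ and inclusion probability $q_r$. Let $\Gamma=K2^{r_0+1}$ and $M=\lceil400\Gamma/\varepsilon^2\rceil$.

The right level for isolating $x$ depends on $w(x)/Z$. Since $Z$ is unknown, Algorithm 1 keeps one estimate $F_z$ for each guess $2^z$ of its size. All calls to $\mathcal A$ can run in parallel.

**Algorithm 1** SoftProject$(w,\mathcal A,\varepsilon)$

```
All estimates F_z start at 0
for r = r_0, ..., r_1 do
    repeat M times
        Draw a projection E of level r
        x <- output of A on the model w * 2^(-Lambda * E)
        if E(x) = 0 and w(x) > 0 then
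            z <- r - r_0 + floor(log w(x))
            F_z <- F_z + w(x) / (M * q_r)
Return F_z for the largest z with F_z >= 2^z / 4 (or 0 if none)
```

A configuration $x$ can contribute to $F_z$ only at level $r=z+r_0-\lfloor\log w(x)\rfloor$. Thus
$$\mathbb E F_z=\sum_xw(x)\gamma_z(x),\tag{2}$$
where $\gamma_z(x)\in[0,1]$ is the probability that $\mathcal A$ returns $x$ at that level, given $x\in Q$. We set $\gamma_z(x)=0$ if the level is out of range. Call $z$ *good* if $Z\le2^z\le8Z$.

**Proposition 2.** *For every $\mathcal A$ and every $z$, we have $\mathbb EF_z\le Z$ and $\mathrm{Var}F_z\le\Gamma2^zZ/M$. If $\mathcal A$ is decisive and $z$ is good, then $\mathbb EF_z\ge(1-3\varepsilon)Z$.*

*Proof.* The first claim follows from (2). The estimate $F_z$ is a sum of independent terms in $[0,\Gamma2^z/M]$, which gives the variance bound.

Let $z$ be good, and call $x$ *heavy* if $w(x)\ge\varepsilon2^{-n}Z$. The level $r$ of a heavy $x$ lies in $[r_0,r_1]$ and satisfies $2^{-r}Z\le\varepsilon^4w(x)$. Condition on $x\in Q$.

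- The set $Q$ meets $N(x)$ with probability at most $2^{-r/4}\le\varepsilon$.
- The weight of $Q\setminus(N(x)\cup\{x\})$ has mean at most $\varepsilon^4w(x)$. It exceeds $w(x)/20$ with probability at most $20\varepsilon^4\le\varepsilon$.
- Outside $Q$ we have $E\ge1$, so the perturbed weight there is at most $2^{-\Lambda}Z\le w(x)/32$.

With probability at least $1-2\varepsilon$, the configuration $x$ therefore holds more than $9/10$ of the perturbed weight. Hence $\gamma_z(x)\ge1-2\varepsilon$. The configurations that are not heavy have total weight at most $\varepsilon Z$. □

**Proposition 3.** *If $\mathcal A$ is decisive, then with probability at least $9/10$ Algorithm 1 selects a good $z$ and returns a value within $4\varepsilon Z$ of $Z$. It makes $O(nK\varepsilon^{-6})$ calls.*

*Proof.* The sum of $2^z$ over good $z$ is at most $16Z$. By Chebyshev's inequality, every good $F_z$ is within $\varepsilon Z$ of its mean, except with probability $16\Gamma/(M\varepsilon^2)\le0.04$. On this event the smallest good $z$, which has $2^z<2Z$, passes the final test.

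If $2^z>8Z$, passing the test requires a deviation of at least $2^z/8$. This has probability at most $64\Gamma Z/(M2^z)$, and these bounds sum to at most $16\Gamma/M\le0.04$. So with probability at least $0.92$ the selected $z$ is good and accurate. The number of calls is $(2n+4)M$. □

**Theorem 1.** *Let $S\ge n^{10}$ and let $\mathcal A$ be decisive. For every model, Algorithm 1 estimates $Z$ within a factor $1\pm4\varepsilon$ with probability at least $9/10$, using*
$$O\big(n^{3/2}\varepsilon^{-6}\big)\cdot2^{O(n/\log S)}$$
*perturbations of length at most two and strength at most $S$.*

*Proof.* Apply Propositions 1 and 3 with $B=\frac14\log S$. The strength is at most $2\Lambda\|E\|_1=O(n^4\sqrt S)$, which is at most $S$. □

The reduction changes neither the variables nor the order of the model.

**Corollary 1.** *Fix $k\ge2$ and $\lambda>1$. Suppose that integer polynomials $f$ of degree at most $k$ can be maximized over $\mathcal X$ in time $\lambda^n$ times a polynomial in the input length. Then $\sum_x2^{f(x)}$ has a randomized $(1\pm\varepsilon)$-approximation in time $\lambda^n$ if coefficients are written in binary, and in time $\lambda^n2^{O(n/\log n)}$ if they are written in unary, up to factors polynomial in the input length and $1/\varepsilon$.*

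*Proof.* Each call maximizes $f-\Lambda E$, which has degree at most $k$. Take $S=2^n$ or $S=n^{10}$, and store the estimates in floating point. □

Dell & Lapinskas (2018) asked whether approximate counting and decision have the same exponential complexity for $k$-SAT with $k$ fixed. Corollary 1 gives the analogue for soft constraints. It does not settle their question for clauses.

### 3.3. Computing Marginal Probabilities

The same trials yield samples, and hence marginals.

**Proposition 4.** *Given a good $z$ and a decisive $\mathcal A$, one can sample within total variation $3\varepsilon$ of $w/Z$ using $O(nK\varepsilon^{-4})$ calls in expectation.*

*Proof.* Run one trial at a uniformly random level. If it would contribute to $F_z$, accept its output $x$ with probability $w(x)/(q_r\Gamma2^z)\le1$. Repeat until a configuration is accepted. By Proposition 2, each trial succeeds with probability $\Omega(1/(n\Gamma))$. The output law is proportional to $w\gamma_z$, which is pointwise at most $w$ and has total mass at least $(1-3\varepsilon)Z$. □

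### 3.4. Longer Factors

Doubling the length lets us divide the number of bits in the coefficients by about $h/2$, at the price of guessing $h-1$ carries.

**Proposition 5.** *Let $E$ be a projection of level $r$, loss $K$ and degree at most $k$, with $\|E\|_1\le2^\beta$ and $\beta\ge0$. Let $h\ge2$ be an integer and $N=(n+1)^k$. There is a projection $E'$ of level $r$, loss $K(2N+1)^{h-1}$ and degree at most $2k$, with*
$$\log\|E'\|_1\le2\beta/h+O(\log(hN)).$$

*Proof.* Let $D=\lfloor2^{\beta/h}\rfloor+1$. Expand the absolute value of each coefficient in base $D$ and keep its sign. This gives $E=\sum_{i=0}^{h-1}D^iE_i$ with $\|E_i\|_1\le N(D-1)$. Let $c_0=c_h=0$, draw $c_1,\dots,c_{h-1}$ independently and uniformly from $\{-N,\dots,N\}$, and set
$$E'=\sum_{i=0}^{h-1}(E_i+c_i-Dc_{i+1})^2.$$
Then $\|E'\|_1\le h(2ND)^2$, which gives the stated bound.

Since $\sum_iD^i(E_i+c_i-Dc_{i+1})=E$, the zero set $Q'$ of $E'$ lies in $Q$. If $x\in Q$, then $x\in Q'$ exactly when
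$$c_i=D^{-i}\sum_{t<i}D^tE_t(x)\qquad\text{for }0<i<h.$$
These values have magnitude at most $N$, and they are integers because $E(x)=0$. Thus $\mathbb P[x\in Q'\mid E]=(2N+1)^{1-h}$ for every $x\in Q$, which proves condition 1 of Definition 2. It also shows that $E$ has the same law given $x\in Q'$ as given $x\in Q$. Condition 2 now follows from $Q'\subseteq Q$. □

**Theorem 2.** *Fix $j\ge2$. The guarantee of Theorem 1 can be achieved with*
$$\varepsilon^{-6}\,2^{O(n^{1/j}(\log n)^{1-2/j})}$$
*perturbations, each made of $n^{O(1)}$ factors with $p=1/2$ and length at most $2^j$. The implied constants depend only on $j$.*

*Proof.* Let $h=\lceil(n/\log^2n)^{1/j}\rceil$ and $B=h^{j-1}\log n$. Proposition 1 gives $\log\|E\|_1=O(h^{j-1}\log n)$. After $i\le j-1$ applications of Proposition 5, the degree is at most $2^{i+1}$ and $\log\|E\|_1=O(h^{j-1-i}\log n)$. At $i=j-1$ the strength is polynomial, and
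$$\log K=O(n/B+h\log n)=O(h\log n).$$
Apply Proposition 3. □

## 4. Bounds on the Number of Projections

We now show that the exponent in Theorem 1 is optimal up to a constant. We hide a random subcube of dimension $n/2$ among a much smaller set of decoys, and show that no weak pairwise perturbation is likely to reveal it.

The main step is that the maximizer of a quadratic polynomial over a random subcube cannot be confined to a set of size close to $2^{n/2}$. If it were, it would behave like a word of a nearly optimal erasure code, in which a small part of the word says almost nothing about the remaining bits (cf. Richardson & Urbanke, 2008). A convexity argument shows that a maximizer cannot behave in this way.

### 4.1. The Entropy of a Maximizer

Let $\mathcal V\subseteq\mathbb Z^N$, with $N\le n$, be a set of vectors of norm at most $R$, where $R\ge n$. Given any $e:\mathcal V\to\mathbb R$, the *cell* of $\varphi\in\mathcal V$ is the closed convex set
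$$\mathcal K(\varphi)=\{y\in\mathbb R^N:\ \langle\varphi,y\rangle+e(\varphi)\ge\langle\varphi',y\rangle+e(\varphi')\ \text{ for all }\varphi'\in\mathcal V\}.$$
Let $\xi\in\mathbb R^N$ have independent coordinates, equal to $0$ with probability $5/6$ and to each of $\pm1$ with probability $1/12$.

**Proposition 6.** *Let $\varphi\in\mathcal V$ be random and independent of $\xi$. If $\mathbb E\,\mathrm{dist}(\xi,\mathcal K(\varphi))^2\le s$ with $s\ge1$, then*
$$H(\varphi)\le C\big(\sqrt{ns\ln R}+s\ln R\big).$$

*Proof.* Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $\rho>0$ be a parameter.

*Step 1: replacing $\xi$ by a Gaussian.* Let $g$ be a standard Gaussian vector, and let $[\cdot]$ denote clipping to $[-1,1]$. Couple $\xi$ with $g$ coordinatewise, independently of $\varphi$, by
$$\mathbb P[\xi_i=\pm1\mid g_i]=(1\pm[\rho g_i])/12.$$
For $f$ with mean zero, $\mathbb E[f(\xi_i)\mid g_i]=[\rho g_i]\,\mathbb E[\xi_if(\xi_i)]$. So the hypothesis of (T4) holds, and $\mathbb E[\xi_i\mid g_i]=[\rho g_i]/6$.

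Let $\xi+\Delta$ be the point of $\mathcal K(\varphi)$ nearest to $\xi$, and let $a=\mathbb E[\Delta\mid\varphi]$. By convexity, $\mathbb E[\xi+\Delta\mid\varphi,g]$ lies in $\mathcal K(\varphi)$. That is,
$$\frac\rho6g+a+\eta\in\mathcal K(\varphi),\qquad\eta=\mathbb E[\Delta-a\mid\varphi,g]+\frac{[\rho g]-\rho g}6.\tag{3}$$
Apply (T4) to each coordinate of $\Delta$, conditionally on $\varphi$, and use $|[z]-z|\le z^2/4$. This gives
$$\|a\|_{L^2}\le\sqrt s,\qquad\|\eta\|_{L^2}\le\rho\sqrt s+\rho^2\sqrt n.\tag{4}$$

*Step 2: an inequality at each noise level.* In the notation of (T5), let $R_t=\varphi-\mathbb E[\varphi\mid Y_t]$ and $v(t)=\mathbb E\|R_t\|^2$. Let $y_t$ be the point (3) with $g=W_t/\sqrt t$. The vector $a$ depends only on $\varphi$, so it is the same for all $t$.

Draw $\varphi'$ from the posterior given $Y_t$, using fresh randomness. It has the same law as $\varphi$. Since $y_t\in\mathcal K(\varphi)$,
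$$\mathbb E\langle R_t,y_t\rangle=\mathbb E\langle\varphi-\varphi',y_t\rangle\ge\mathbb E[e(\varphi')-e(\varphi)]=0.$$
Also $\mathbb E\langle R_t,Y_t\rangle=0$ and $\mathbb E\langle R_t,\varphi\rangle=v(t)$, so $\mathbb E\langle R_t,W_t\rangle=-tv(t)$. Substituting (3), using (4) and dividing by $\sqrt t$, we obtain
$$\frac\rho6v(t)\le\mathbb E\big\langle t^{-1/2}R_t,a\big\rangle+\big(\rho\sqrt s+\rho^2\sqrt n\big)\sqrt{v(t)/t}.\tag{5}$$

*Step 3: integration.* Integrate over $t\in[R^{-2},n]$. Let $\mathcal J=\int v(t)\,dt$ and $L=\int dt/t=\ln(nR^2)\le3\ln R$. By sufficiency of $Y_t$, we have $\mathbb E\langle R_\tau,R_t\rangle=v(t)$ for $\tau\le t$. Hence
$$\Big\|\int t^{-1/2}R_t\,dt\Big\|_{L^2}^2\le2\int t^{-1/2}v(t)\int_0^t\tau^{-1/2}\,d\tau\,dt=4\mathcal J.$$
Integrating (5) and applying Cauchy–Schwarz to both terms gives
$$\tfrac16\sqrt{\mathcal J}\le2\sqrt s/\rho+\sqrt{sL}+\rho\sqrt{nL}.$$
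The choice $\rho=(s/(nL))^{1/4}$ yields $\mathcal J\le C(\sqrt{nsL}+sL)$.

It remains to treat the endpoints. Since $v\le R^2$, the integral of $v$ over $[0,R^{-2}]$ is at most $1$. Since $\varphi$ is integral, it is determined by $Y_n$ together with the coordinatewise rounding of $W_n/n$. Each of these $N\le n$ coordinates is a rounded centered Gaussian of variance $1/n$, whose entropy is $e^{-\Omega(n)}$. So $H(\varphi\mid Y_n)\le C$, and (T5) gives $H(\varphi)\le\mathcal J/2+C$. □

### 4.2. Maximizing over a Random Subcube

Let $n$ be even, and let $\mathcal P_R$ be the set of polynomials
$$P(x)=\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i,\qquad J_{ij}\in\mathbb Z,\quad\sum_{i<j}|J_{ij}|\le R,\quad h_i\in\mathbb R.$$
Each $P$ ranks $\mathcal X$ by decreasing value, with ties broken lexicographically.

A vector $\omega\in\{-1,0,1\}^n$ with support $I$ defines the subcube $\mathcal C(\omega)=\{x:x_I=\omega_I\}$. Let $x^*(\omega)$ be its top-ranked point. Let $\pi$ be the product law on $\omega$ with probabilities $(\frac14,\frac12,\frac14)$, and let $\Omega=\{\omega:|I|=n/2\}$. Each element of $\Omega$ has probability $2^{-3n/2}$, and $\pi(\Omega)\ge1/(n+1)$.

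**Proposition 7.** *There is a constant $c_1>0$ with the following property. Let $R\ge n$, $P\in\mathcal P_R$ and $1\le s\le c_1n/\ln R$. For every $Q\subseteq\mathcal X$ with $|Q|\le e^s2^{n/2}$,*
$$\pi\{\omega\in\Omega:x^*(\omega)\in Q\}\le e^{-s}.$$

*Proof.* Suppose not. Draw $\omega$ uniformly from the displayed event, and let $x=x^*(\omega)$. Then $\mathrm{KL}(\omega\|\pi)\le s$. The pair $(I,x)$ and the vector $\omega$ determine each other, so
$$H(I\mid x)=H(\omega)-H(x)\ge n\ln2-2s.$$

*Step 1: a partial observation.* Given $x$, draw a set $F$ independently of $\omega$, with the conditional law of $[n]\setminus I$. Then $x$ is top-ranked among the points that agree with it outside $F$. Let $G$ be an independent uniform subset of $[n]$. Writing $\mathcal U$ for the uniform law on subsets, the chain rule gives
$$\mathrm{KL}\big((\omega,F,G)\,\|\,\pi\otimes\mathcal U\otimes\mathcal U\big)\le3s,\tag{6}$$
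$$\mathbb E_x\,\mathrm{KL}\big((I,F,G)\mid x\ \big\|\ \mathcal U^{\otimes3}\big)\le4s.\tag{7}$$

Define $T=I\cap F$ and $V=(I\cap G)\setminus F$. Let $u=\omega_T=x_T$. Let $\zeta\in\{-1,0,1\}^{T^c}$ equal $\omega_V=x_V$ on $V$, and $0$ elsewhere. The observation $O=(T,u,\zeta)$ is a coordinatewise function of $(\omega,F,G)$. Under the product law in (6):

- each index lies in $T$ with probability $1/4$, and $u$ is uniform given $T$;
- given $(T,u)$, the vector $\zeta$ has the law of $\xi$ from Section 4.1;
- given $O$, each $i\notin T\cup V$ lies in $I$ with probability $1/5$, and $\omega_i$ has mean zero.

*Step 2: the unobserved coordinates are nearly unbiased.* All expectations below refer to the true law. Let $\alpha_i=\mathbb P[i\in I\mid x,T,V]$. Applying (T2) to (6), and to (7) for each $x$, gives
$$\mathbb E\sum_{i\notin T\cup V}\mathbb E[\omega_i\mid O]^2\le6s,\qquad\mathbb E\sum_{i\notin T\cup V}(\alpha_i-\tfrac15)^2\le2s.$$
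We have $\omega_i=x_i\mathbf 1[i\in I]$, and $O$ is a function of $(x,T,V)$. Therefore
$$\tfrac15\mathbb E[x_i\mid O]=\mathbb E[\omega_i\mid O]-\mathbb E\big[x_i(\alpha_i-\tfrac15)\mid O\big].$$
Squaring and summing over $i\notin T\cup V$, we get
$$\mathbb E\,\big\|\mathbb E[x_{T^c}\mid O]-\zeta\big\|^2\le50(6s+2s)=400s.\tag{8}$$

*Step 3: $u$ has low entropy.* For fixed $T$, write
$$P(u',y)=\langle\Phi_Tu',y\rangle+P_T(u')+P_{T^c}(y),$$
where $u'$ assigns $T$, $y$ assigns $T^c$, and $\Phi_T$ is the matrix of couplings between the two sets. Let $\mathcal V=\Phi_T\{-1,1\}^T$. Its elements are integer vectors of norm at most $R$. Define cells using
$$e(\varphi')=\max\{P_T(u'):\Phi_Tu'=\varphi'\},$$
and let $\varphi=\Phi_Tu$.

Since $T\subseteq F$, the assignment $u$ is top-ranked given $x_{T^c}$. This has two consequences. First, $x_{T^c}\in\mathcal K(\varphi)$. Second, $u$ is a function of $(T,\varphi)$, because the ranking of the assignments $u'$ with $\Phi_Tu'=\varphi$ does not depend on $x_{T^c}$.

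The cell $\mathcal K(\varphi)$ is convex and determined by $O$, so it contains $\mathbb E[x_{T^c}\mid O]$. By (8),
$$\mathbb E\,\mathrm{dist}(\zeta,\mathcal K(\varphi))^2\le400s.$$
By (6), the law of $\zeta$ given $(T,u)$ has average divergence at most $3s$ from the law of $\xi$. Distance to a convex set is convex and 1-Lipschitz. So (T3), applied for each $(T,u)$, gives
$$\mathbb E\,\mathrm{dist}(\xi,\mathcal K(\varphi))^2\le Cs,$$
where $\xi$ is independent of $u$ given $T$. Apply Proposition 6 for each $T$, with parameter $1+\mathbb E[\mathrm{dist}(\xi,\mathcal K(\varphi))^2\mid T]$, and average using Jensen's inequality:
$$H(u\mid T)=H(\varphi\mid T)\le C\big(\sqrt{ns\ln R}+s\ln R\big)\le C(\sqrt{c_1}+c_1)n.\tag{9}$$

*Step 4: $u$ has high entropy.* By (6), (T2) with constant $Y$, and Cauchy–Schwarz, we have $\mathbb E|T|\ge n/4-\sqrt{3ns/2}$. By (6) again,
$$H(u\mid T)\ge\mathbb E|T|\ln2-3s.$$
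For small $c_1$ this exceeds $n/6$ and contradicts (9). □

### 4.3. The Lower Bound

A *black-box scheme* accesses $w$ only by evaluating it at chosen points and by calling $\mathcal A$ on perturbations of it. The scheme may be randomized, adaptive and computationally unbounded.

**Theorem 3.** *There is a constant $c>0$ and a decisive algorithm $\mathcal A$ such that the following holds for $n^{10}\le S\le2^{cn/\log n}$. Consider any black-box scheme whose perturbations have length at most two and strength at most $S$. If it estimates $Z$ within a factor $2^{cn/\log S}$ with probability at least $2/3$ on every model, then it makes at least $2^{cn/\log S}$ accesses in the worst case. The same bound holds for sampling within total variation $1/4$.*

*The algorithm $\mathcal A$ is an exact MAP solver whenever the factors of length two have $p=1/2$. Factors of length one need not be counted toward $S$.*

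*Proof.* We may assume that $n$ is even, since otherwise we can fix one variable. We use only models with values in $\{0,1\}$. On other models, let $\mathcal A$ be any MAP solver.

*The solver.* The logarithm of a perturbation is a quadratic polynomial whose couplings have total magnitude at most $S/2$. Multiply it by $2n^3$, round the couplings toward zero, and drop the constant term. The result is some $P\in\mathcal P_R$ with $R=n^3S$. Let $\mathcal A$ return the point of the support of $w$ that $P$ ranks highest.

The perturbed weight of this point is within a factor $2^{1/(2n)}$ of the maximum, so $\mathcal A$ is decisive. When $p=1/2$, no rounding occurs. An evaluation at $y$ can be simulated by one call, with $P$ a positive multiple of $\sum_iy_ix_i$. So we may assume that every access is a call.

*The decoys.* Let $s=c_1n/\ln R$. For small $c$ we have $s\ge8\ln n$. Let $Q_P$ be the set of the $\lfloor e^s2^{n/2}\rfloor$ points that $P$ ranks highest.

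Lexicographic tie-breaking can be realized by a tiny linear term, so $Q_P$ is a quadratic threshold set. Such a set is determined by the sums $\sum_{x\in Q_P}\chi_U(x)$ with $|U|\le2$ (Chow, 1961). Indeed, it is the unique set that maximizes the sum of a defining polynomial with no zeros on $\mathcal X$. There are at most $n^2$ sums, each an integer in $[-2^n,2^n]$, so there are at most $e^{n^3}$ sets $Q_P$.

Form a set $\mathcal D$ by including each point independently with probability $2^{-n/2}e^{-s/2}$. It misses a given $Q_P$ with probability at most $\exp(-e^{s/2}/2)\le e^{-n^4/2}$. By a union bound and Markov's inequality, we can fix $\mathcal D$ so that
$$|\mathcal D|\le2e^{-s/2}2^{n/2},\qquad\mathcal D\cap Q_P\ne\emptyset\quad\text{for all }P\in\mathcal P_R.$$

*Two models that look alike.* Let $w_0$ be the indicator of $\mathcal D$. Let $w_\omega$ be the indicator of $\mathcal D\cup\mathcal C(\omega)$, with $\omega$ uniform in $\Omega$. A call with polynomial $P$ can give different answers on these models only if $x^*(\omega)$ outranks all of $\mathcal D$, which forces $x^*(\omega)\in Q_P$. By Proposition 7, this has probability at most $(n+1)e^{-s}$.

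Fix the coins of a scheme that makes at most $e^{s/2}$ calls. Its calls on $w_0$ do not depend on $\omega$. By a union bound over these calls, its runs on $w_0$ and $w_\omega$ are identical except with probability $(n+1)e^{-s/2}=o(1)$.

The two partition functions differ by a factor of at least $e^{s/2}/2>e^{2s/5}$. So the scheme cannot be within a factor $e^{s/5}$ with probability $2/3$ on both models. Similarly, $\mathcal D$ has probability $1$ under $w_0$ and $o(1)$ under $w_\omega$, so the scheme cannot sample both within total variation $1/4$. Since $s=\Theta(n/\log S)$, the theorem follows. □

For $S>2^{cn/\log n}$, the bound in Theorem 1 is already polynomial. The two theorems therefore give $2^{\Theta(n/\log S)}$, up to polynomial factors, for all $S\ge n^{10}$.

With $p=1/2$, the lower bound also holds for globally optimized Mean Field. Replace each variable by two copies that the model forces to be equal. Then the only product distributions with finite divergence from the model are point masses, and Mean Field coincides with MAP.

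## 5. Conclusion

We showed that soft parity factors of length two can replace long hard constraints in the reduction from inference to optimization, and that the optimal number of perturbed models at strength $S$ is $2^{\Theta(n/\log S)}$ up to polynomial factors. At polynomial strength, length four is superpolynomially more efficient than length two.

These results count calls to an inference algorithm. Our perturbations are dense, each call may be NP-hard, and we do not claim that locally optimized Mean Field or Belief Propagation is decisive on them. We have also not proved a lower bound for lengths above two. It remains open whether the exponents in Theorem 2 are optimal.
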